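# A Short Proof of the Maximal Breakdown Point of Generalized S-Estimators

Claude

*Autonomous unpublished manuscript*

Croux, Rousseeuw, and Hössjer (1994) showed that the least quartile difference (LQD) estimator and suitably tuned generalized S-estimators have the highest breakdown point that regression equivariance allows, provided that the differences of the explanatory variables are in general position. We give a short, self-contained proof under the same assumptions. The geometric partitioning in the original argument is replaced by one lemma about $n$ real numbers, which follows from the triangle inequality and a count of pairs. The lemma gives an explicit bound on the estimated slope, and this bound yields both the breakdown point and the exact fit property.

KEY WORDS: Breakdown point; Exact fit; Least quartile difference; Pairwise differences; Robust regression.

## 1. INTRODUCTION

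A regression estimator is of little use on contaminated data if a few outliers can move it arbitrarily far. The least median of squares (LMS) estimator (Rousseeuw 1984) withstands almost 50% of outliers, but its efficiency is poor. Croux, Rousseeuw, and Hössjer (1994), hereafter CRH, proposed minimizing a robust scale of the pairwise *differences* of the residuals. This gives the generalized S-estimators (GS-estimators). Their prototype, the LQD, minimizes the scale $Q_n$ of Rousseeuw and Croux (1993) and has a Gaussian efficiency of 67.1%.

The central result of CRH is that this gain in efficiency costs nothing in breakdown point. It is their theorem 2 for the LQD, extended to GS-estimators in their theorem 3, and it is the result that we reprove. Their results on the maxbias curve and the influence function are separate and are not treated here.

The difficulty is that replacing half of the observations alters three quarters of the differences. The pigeonhole argument used for the LMS therefore does not locate any unaltered pair among the smallest quarter. CRH deal with this in four steps:

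1. They group the good observations into equivalence classes, using chains whose steps lie in a thin slab around a subspace.
2. They attach a second family of classes, made of outliers, to the first.
3. They show that these classes are disjoint.
4. They bound a sum of binomial coefficients and products over all possible class sizes.

None of these steps is needed if one doubles the distance at which residuals are compared. Let $p$ be the number of parameters. If some outlier has its residual within $Q_n$ of $p$ good residuals, then those $p$ residuals are within $2Q_n$ of each other, which already bounds the slope. If no outlier does, then the outliers take part in too few small differences, and the good observations must supply the rest.

The remaining ingredients are known. Comparing the objective with its value at slope zero goes back to Rousseeuw (1984). The upper bound on the breakdown point is that of Rousseeuw and Leroy (1987, p. 125), and the passage from the LQD to other GS-estimators is due to CRH. We prove all of these in full. The three terms in our count (A.1) also appear in CRH, as the outcome of step 4. The contribution here is the two-case argument that reaches them directly.

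Breakdown points were later obtained for least trimmed differences (Stromberg, Hössjer, and Hawkins 2000) and for multivariate GS-estimators (Roelant, Van Aelst, and Croux 2009). We have not been able to consult the proofs in these two articles, so our step-by-step comparison is with CRH.

## 2. BREAKDOWN POINT AND EXACT FIT

Consider a sample $Z=\{(\mathbf u_i,y_i);\ i=1,\dots,n\}$ with $\mathbf u_i\in\mathbb R^{p-1}$ and $n>p\ge 2$, to which we fit $y=\beta^t\mathbf u+\alpha$. The intercept cancels in differences of residuals, so we put $r_i(\beta)=y_i-\beta^t\mathbf u_i$. With $[\,\cdot\,]$ denoting the integer part, let

$$
h=\left[\frac{n+p+1}{2}\right],\qquad m=n-h=\left[\frac{n-p}{2}\right],\qquad\text{so that}\quad h\ge m+p. \tag{1}
$$

For real numbers $r_1,\dots,r_n$, let $Q_n$ be the $\binom h2$th smallest of the $\binom n2$ values $|r_i-r_j|$, $i<j$. We write $Q_n(\beta)$ when $r_i=r_i(\beta)$. An *LQD estimate* is a minimizer $\hat\beta$ of $Q_n(\beta)$.

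Everything rests on the following lemma, in which no regression appears. Its proof, like those of the theorems, is in the Appendix.

**Lemma 1.** *Let $r_1,\dots,r_n$ be any real numbers and $G$ any set of $h$ indices. Then at least $\binom p2$ pairs $i<j$ in $G$ satisfy $|r_i-r_j|\le 2Q_n$.*

Thus the $m$ values outside $G$ cannot make $Q_n$ small by themselves. For samples without ties, the resistance of $Q_n$ to such implosion was shown by Rousseeuw and Croux (1993). In regression one must allow for ties, because a suitable slope makes $p-1$ residuals equal.

We use the same condition on the design as CRH.

**Definition.** The differences of a collection of points $\mathbf u_i$ are in *general position* if every hyperplane through the origin of $\mathbb R^{p-1}$ contains $\mathbf u_i-\mathbf u_j$ for fewer than $\binom p2$ pairs $i<j$.

This property passes to subcollections. For a set $G$ of $h$ indices, put

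$$
R_G=\max_{i,j\in G}|y_i-y_j|,\qquad 
\delta_G=\min_J\ \min_{\|\mathbf v\|=1}\ \max_{(i,j)\in J}|\mathbf v^t(\mathbf u_i-\mathbf u_j)|, \tag{2}
$$

where $J$ runs over the sets of $\binom p2$ pairs $i<j$ in $G$. There are finitely many $J$ and the unit sphere is compact. Hence $\delta_G>0$ when the differences within $G$ are in general position.

**Theorem 1.** *Let $G$ be a set of $h$ indices such that the differences of the $\mathbf u_i$, $i\in G$, are in general position. For any values of the other $m$ observations an LQD estimate exists, and every LQD estimate satisfies*

$$
\|\hat\beta\|\le 3R_G/\delta_G. \tag{3}
$$

The *breakdown point* $\varepsilon_n^*(T,Z)$ of a slope estimator $T$ (Donoho and Huber 1983) is the smallest fraction $\ell/n$ for which $\|T(Z')-T(Z)\|$ is unbounded over the samples $Z'$ that differ from $Z$ in at most $\ell$ observations.

The estimator $T$ is *regression equivariant* if replacing every $y_i$ by $y_i+\mathbf b^t\mathbf u_i+\alpha$ adds $\mathbf b$ to $T$. This transformation shifts the set of minimizers of $Q_n$ by $\mathbf b$. As is implicit in CRH, we choose among several minimizers by an equivariant rule, such as taking the lexicographically smallest. Only the upper bound on the breakdown point uses this convention.

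**Theorem 2** (CRH). *Suppose that the differences of $\mathbf u_1,\dots,\mathbf u_n$ are in general position. Then*

$$
\varepsilon_n^*(\mathrm{LQD},Z)=\frac{[(n-p)/2]+1}{n},
$$

*and no regression equivariant estimator has a larger breakdown point at $Z$.*

The exact fit property of CRH is the case $R_G=0$ of (3), applied to the responses $y_i-\beta_0^t\mathbf u_i$.

**Corollary.** *Suppose that $y_i=\beta_0^t\mathbf u_i+\alpha_0$ for $h$ observations whose $\mathbf u_i$ have differences in general position. Then $\beta_0$ is the unique LQD estimate.*

*Remark 1.* Suppose that $Q_n$ is redefined as the $q$th smallest difference. The proofs use only that

$$
\binom m2+m(p-1)+\binom p2\le q\le\binom h2 .
$$

The left side equals $\binom{m+p-1}{2}+p-1$. The preceding results therefore hold for the whole range of ranks in formula (9) of CRH.

We now turn to general GS-estimators. Let $\rho$ be even, nondecreasing on $[0,\infty)$, and continuous at $0$, with $\rho(0)=0$ and $0<\rho(c)=\rho(\infty)<\infty$ for some $c>0$. We normalize so that $\rho(c)=1$. With the tuning of theorem 3 in CRH, a *GS-estimate* is a minimizer of

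$$
s_n(\beta)=\sup\left\{s>0;\ \sum_{i<j}\rho\!\left(\frac{r_i(\beta)-r_j(\beta)}{s}\right)\ge\binom n2-\binom h2+1\right\}, \tag{4}
$$

where $\sup\emptyset=0$. By continuity at $0$, we can fix $a>0$ with $\rho(a)<1/\binom h2$.

**Theorem 3.** *Under their respective assumptions, Theorems 1 and 2 and the Corollary also hold for the GS-estimator defined by (4), with the constant $3$ in (3) replaced by $1+2c/a$.*

*Remark 2.* CRH obtain existence under their weaker condition (H), which says that no hyperplane through the origin contains $\binom h2$ of the differences $\mathbf u_i-\mathbf u_j$. This case does not need Lemma 1. Define $R$ and $\delta$ as in (2), but for the whole sample and with sets $J$ of $\binom h2$ pairs, so that $\delta>0$. The $\binom h2$ smallest residual differences give $\delta\|\beta\|\le R+Q_n(\beta)$. This inequality can replace (A.2) in both existence arguments of the Appendix.

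## 3. OUTLOOK

The count (A.1) has some slack, which for $p\le 4$ allows a weaker assumption. In these dimensions Theorems 1–3 and the Corollary hold under the usual condition for the LMS, namely that no $p$ of the $\mathbf u_i$ concerned lie on an affine hyperplane.

To see this, let $J$ in (2) run over all sets of pairs in $G$ whose differences span $\mathbb R^{p-1}$. Again $\delta_G>0$, and we need only check that both cases in the proof of Lemma 1 produce such a set.

The first case gives all pairs among $p$ affinely independent points, and their differences span. The second case gives at least $\binom p2+h-p$ pairs, as one sees by inserting $m\le h-p$ in the left side of (A.1). On the other hand, at most $h(p-2)/2$ differences within $G$ are orthogonal to a given $\mathbf v\ne\mathbf 0$, because each index shares its value of $\mathbf v^t\mathbf u_i$ with at most $p-2$ others. For $p=2,3,4$, the first count is $h-1$, $h$, $h+2$ and the second is $0$, $h/2$, $h$. So the differences span in this case too.

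For $p\ge5$ this comparison fails at large $n$, and we make no claim there beyond Section 2.

## APPENDIX: PROOFS

### Proof of Lemma 1

Call two distinct indices *close* if $|r_i-r_j|\le Q_n$. There are at least $\binom h2$ close pairs.

If one of the $m$ indices outside $G$ is close to $p$ indices in $G$, then any two of these $p$ indices satisfy $|r_i-r_j|\le2Q_n$, and we are done.

Otherwise, at most $m(p-1)$ close pairs have exactly one index outside $G$, and at most $\binom m2$ have both. The number of close pairs inside $G$ is then at least

$$
\binom h2-\binom m2-m(p-1)\ \ge\ \binom p2, \tag{A.1}
$$

because $\binom h2\ge\binom{m+p}2=\binom m2+mp+\binom p2$. ∎

### Proof of Theorem 1

Fix $\beta$, and let $J$ consist of $\binom p2$ pairs given by Lemma 1 for the residuals $r_i=r_i(\beta)$. From (2) and the identity $\beta^t(\mathbf u_i-\mathbf u_j)=(y_i-y_j)-(r_i-r_j)$, we get

$$
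\delta_G\|\beta\|\le\max_{(i,j)\in J}|\beta^t(\mathbf u_i-\mathbf u_j)|\le R_G+2Q_n(\beta). \tag{A.2}
$$

So the continuous function $Q_n(\beta)$ tends to infinity with $\|\beta\|$, and it attains its minimum. At $\beta=\mathbf 0$, all $\binom h2$ differences within $G$ are at most $R_G$. Every minimizer therefore has $Q_n(\hat\beta)\le Q_n(\mathbf 0)\le R_G$, and (A.2) gives (3). ∎

### Proof of Theorem 2

*Lower bound.* If at most $m$ observations are replaced, then some set $G$ of $h$ original observations remains. By Theorem 1, the estimate exists and its norm is at most $\max_G 3R_G/\delta_G$. This finite number depends only on $Z$, so $\varepsilon_n^*\ge(m+1)/n$.

*Upper bound.* We give the argument of Rousseeuw and Leroy (1987) in its version for slopes. Let $T$ be regression equivariant. Choose a unit vector $\mathbf v\in\mathbb R^{p-1}$ such that $w_i=\mathbf v^t(\mathbf u_i-\mathbf u_1)$ vanishes for $i\le p-1$. This is possible because it imposes only $p-2$ linear conditions. Split the other $n-p+1\le2(m+1)$ indices into sets $A$ and $B$, each of size at most $m+1$.

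Form $Z'$ from $Z$ by adding $\lambda w_i$ to $y_i$ for $i\in A$. Form $Z''$ from $Z$ by subtracting $\lambda w_i$ from $y_i$ for $i\in B$. The $\mathbf u_i$ are unchanged, so the LQD exists at both samples. We have $y_i'-y_i''=\lambda w_i$ for every $i$, and hence

$$
T(Z')-T(Z'')=\lambda\mathbf v .
$$

As $\lambda\to\infty$, at least one of the two estimates is unbounded. Thus $\varepsilon_n^*(T,Z)\le(m+1)/n$ for every such $T$, including the LQD. ∎

### Proof of Theorem 3

As in CRH, we compare the two scales. For every $\beta$,

$$
Q_n(\beta)/c\le s_n(\beta)\le Q_n(\beta)/a. \tag{A.3}
$$

The left inequality is trivial if $Q_n=0$. If $Q_n>0$, then at $s=Q_n/c$ at least $\binom n2-\binom h2+1$ terms in (4) equal $1$. For the right inequality, take $s>Q_n/a$. The $\binom h2$ smallest terms in (4) then add up to at most $\binom h2\rho(a)<1$, and each other term is at most $1$. So $s$ does not belong to the set in (4).

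Combining (A.3) with (A.2) and $Q_n(\mathbf 0)\le R_G$ gives

$$
\delta_G\|\beta\|\le R_G+2c\,s_n(\beta)\qquad\text{and}\qquad s_n(\mathbf 0)\le R_G/a .
$$

Hence $s_n(\beta)$ tends to infinity with $\|\beta\|$, and every minimizer satisfies $\|\hat\beta\|\le(1+2c/a)R_G/\delta_G$.

For existence, it remains to show that $s_n$ is lower semicontinuous. Fix $\beta$ and $0<\eta<1$. All $\tilde\beta$ sufficiently near $\beta$ satisfy

$$
|r_i(\tilde\beta)-r_j(\tilde\beta)|\ge\eta\,|r_i(\beta)-r_j(\beta)|\qquad\text{for all } i<j,
$$

so (4) gives $s_n(\tilde\beta)\ge\eta\,s_n(\beta)$, as required.

This proves the analog of Theorem 1. Theorem 2 and the Corollary used only Theorem 1 and equivariance, so their proofs apply unchanged. ∎

## REFERENCES

Croux, C., Rousseeuw, P. J., and Hössjer, O. (1994), "Generalized S-Estimators," *Journal of the American Statistical Association*, 89, 1271–1281.

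Donoho, D. L., and Huber, P. J. (1983), "The Notion of Breakdown Point," in *A Festschrift for Erich L. Lehmann*, eds. P. J. Bickel, K. A. Doksum, and J. L. Hodges, Belmont, CA: Wadsworth, pp. 157–184.

Roelant, E., Van Aelst, S., and Croux, C. (2009), "Multivariate Generalized S-Estimators," *Journal of Multivariate Analysis*, 100, 876–887.

Rousseeuw, P. J. (1984), "Least Median of Squares Regression," *Journal of the American Statistical Association*, 79, 871–880.

Rousseeuw, P. J., and Croux, C. (1993), "Alternatives to the Median Absolute Deviation," *Journal of the American Statistical Association*, 88, 1273–1283.

Rousseeuw, P. J., and Leroy, A. M. (1987), *Robust Regression and Outlier Detection*, New York: John Wiley.

Stromberg, A. J., Hössjer, O., and Hawkins, D. M. (2000), "The Least Trimmed Differences Regression Estimator and Alternatives," *Journal of the American Statistical Association*, 95, 853–864.
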